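# Momentum on bounded kernels: Polyak's phase diagram is universal, Nesterov's depends on dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2026) derived critical learning rates and a batch-size phase diagram for momentum in power-law kernel regression, assuming Gaussian features. We determine how far these results extend to bounded kernels. For SGD and Polyak they hold for every such kernel. For Nesterov they are a best case, and the answer depends on the eigenfunctions. With capacity exponent $q$, embedding index $\alpha$, batch size $B$ and momentum gap $\delta=1-\beta$, Nesterov's critical learning rate lies between
$$\min\{1,\,B^{1/\alpha}\delta\}\quad\text{and}\quad\min\{1,\,B^q\delta,\,B^{1/(\alpha-1/q)}\delta,\,B^{1/\alpha}\delta^{2-1/\alpha}\},$$
and both ends are attained. The gap comes from dispersion: momentum carries noise away from the rare inputs that created it. For the Brownian kernel, the Gaussian law survives a zero of the input density of any order below two and fails above two. We then find the best and worst possible data-scaling exponents at every batch size. On some kernels with hard targets, one pass of constant-parameter Nesterov attains the minimax exponent, which it never does with Gaussian features.

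## 1 Introduction

Large batches shorten training only if the optimizer can use them without wasting data. Wang et al. (2026) quantified how momentum helps in one-pass kernel regression with eigenvalues $\lambda_j\asymp j^{-q}$. They found the critical learning rates $\min\{1,B(1-\beta)\}$ for Polyak and $\min\{1,B^q(1-\beta)\}$ for Nesterov, and from these the best data-scaling exponent at each batch size.

Their analysis takes the features to be Gaussian, which reduces the risk dynamics to a scalar renewal equation involving only spectral data. An actual kernel also has eigenfunctions, and these can concentrate on rare inputs. This matters especially for Nesterov, because the $B^q$ law lets one sample receive a total step $\eta/(B(1-\beta))$ far larger than one.

> **Question:** *Which critical learning rates and data-scaling exponents are possible for momentum on a bounded kernel?*

We follow the three stages of Wang et al.: stability, risk bounds, and optimization under a data budget.

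**Our contributions.**

- **Risk stability (Section 4).** For embedding index $\alpha<1$, we give a formula for Nesterov's smallest stable batch size that is accurate to within two. We find its sharp upper and lower bounds for every $(q,\alpha)$. Polyak's critical learning rate is the Gaussian one for every bounded kernel.
- **Risk bounds (Section 5).** We prove a lower bound for all kernels and hyperparameters, including momentum whose memory exceeds the training horizon. It shows that no bounded kernel improves on the Gaussian exponents.
- **Data scaling (Section 6).** Nesterov's exponent lies between two explicit curves, and each is attained. This identifies when the Gaussian phase diagram holds for all kernels, for some, or for none.

**Remark 1.1 (Why eigenfunctions matter).** A sample at a rare input adds a bump to the predictor. The method becomes unstable if that input is sampled again while the bump is still there and too large. Under momentum, mode $j$ oscillates at frequency about $\sqrt{\eta\lambda_j}$. A bump made of one eigenfunction stays in place. A bump made of many loses phase and spreads to well-sampled inputs long before it decays.

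## 2 Related work

**Momentum scaling laws.** The closest work is Wang et al. (2026), whose definitions and signal–noise decomposition we adapt. Ferbach et al. (2025) and Morwani et al. (2026) also use Gaussian data. Velikanov et al. (2023) and Yarotsky (2025) assume that the sampling noise can be expressed through spectral data. Our examples show that, for general kernels, spectral data do not even determine Nesterov's exponents.

**Non-Gaussian acceleration.** Jain et al. (2018) and Liu and Belkin (2020) accelerate modified momentum methods using a statistical condition number. Garg and Dereziński (2026) prove acceleration for classical momentum with mini-batches, and Everett and Paquette (2026) analyze momentum with sparse updates. Our two extremal kernels have statistical condition numbers of the same order but stability thresholds that differ polynomially.

**Embedding conditions.** The embedding index enters the rates for multi-pass SGD (Pillaud-Vivien et al., 2018), ridge regression (Fischer and Steinwart, 2020) and noiseless SGD (Berthier et al., 2020). Our worst-case stability bound is the natural analogue for Nesterov. To our knowledge, the best-case bound, its attainment and the two phase diagrams are new.

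**Borrowed ideas.** Eigenvalue criteria for mean-square stability are known for finite-dimensional SGD (Mulayoff and Michaeli, 2024). Berthier and Li (2022) describe accelerated gossip as wave propagation. Bounding the time a wave spends near a point is the idea behind local smoothing (Kato, 1966).

## 3 Preliminaries

**Notation.** Write $\delta=1-\beta$, $\eta_\beta=\eta/\delta$ and $z_j=\eta\lambda_j$. The norm of $L^p(\mathcal D)$ is $\|\cdot\|_p$, and $\|\cdot\|_K$ is the RKHS norm. The constants $c,C$ and those in $\lesssim,\asymp$ may depend on the regression problem, but not on $\eta,\beta,B$ or the number of steps.

### 3.1 Regression with a bounded kernel

Let $x\sim\mathcal D$ and $y=f^*(x)+\epsilon$, where $\epsilon$ is independent of $x$, centered, and has variance $\sigma^2\asymp1$. Let
$$K(x,x')=\sum_j\lambda_je_j(x)e_j(x'),\qquad f^*=\sum_ja_je_j,$$
with $(e_j)$ orthonormal in $L^2(\mathcal D)$ and $1\ge\lambda_1\ge\lambda_2\ge\cdots$.

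**Assumption 3.1 (Power laws).** $\sup_xK(x,x)<\infty$, $\lambda_j\asymp j^{-q}$ and $a_j^2\asymp j^{-1-sq}$, with $q>1$ and $s>0$.

This assumption is in force throughout. Like the Gaussian model, it fixes only the magnitudes of the $a_j$. We therefore average the risk over independent uniform signs. The averaging is used only in Theorem 5.1(b)(ii) and the Brownian case of (b)(iii). All other estimates hold for each sign pattern.

Let $\mathbb B_\lambda=\{f:\|f\|_2^2+\lambda\|f\|_K^2\le1\}$, and define
$$\mathcal N_\infty(\lambda)=\sup_{\mathbb B_\lambda}\|f\|_\infty^2=\sup_x\sum_j\frac{\lambda_j}{\lambda_j+\lambda}e_j(x)^2,\qquad\mathcal N_4(\lambda)=\sup_{\mathbb B_\lambda}\|f\|_4^4\le\mathcal N_\infty(\lambda).$$

**Assumption 3.2 (Embedding index).** $\mathcal N_4(\lambda)\asymp\mathcal N_\infty(\lambda)\asymp\lambda^{-\alpha}$ for $0<\lambda\le1$.

This is assumed whenever $\alpha$ appears, and it forces $1/q\le\alpha\le1$. The condition on $\mathcal N_4$ prevents inputs of negligible probability from inflating $\alpha$. The ridge version of the statistical condition number lies between $\mathcal N_4$ and $\mathcal N_\infty$, so it too has order $\lambda^{-\alpha}$.

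### 3.2 Optimization methods

Starting from $f_{-1}=f_0=0$ and using fresh samples, iterate
$$f_{k+1}=f_k+\beta(f_k-f_{k-1})-\frac\eta B\sum_{i=1}^B\big(v_k(x_{k,i})-y_{k,i}\big)K(x_{k,i},\cdot).$$
The query point is $v_k=f_k$ for Polyak and $v_k=f_k+\beta(f_k-f_{k-1})$ for Nesterov. SGD is Polyak with $\beta=0$. We take $0\le\beta<1$ and $0<\eta\le1/2$, and write $\mathcal E_k=\frac12\mathbb E\|f_k-f^*\|_2^2$.

### 3.3 Examples

The exponents stated here are verified in Appendix A.3.

**Matérn kernels.** Let $q$ be an even integer and let the RKHS be $H^{q/2}(\mathbb R)$. Uniform inputs on $[0,1]$ give $\alpha=1/q$. Inputs with density $\frac12e^{-|x|}$ give the same $q$, but $\alpha=1$.

**The Brownian kernel.** Let $K(x,x')=\min\{x,x'\}$ on $[0,1]$, with input density proportional to $(1-x)^p$ for some $p\ge0$. Then $q=2$ and $\alpha=(p+1)/(p+2)$.

**Two extremal kernels.** Fix $q>1$ and $\alpha\in[1/q,1]$. Let $\lambda_j=j^{-q}$ and $I_l=\{2^l,\dots,2^{l+1}-1\}$ for $l\ge0$. With probability $1/2$ the input is a uniform sign sequence $\chi\in\{\pm1\}^{\mathbb N}$. Otherwise it is one of the atoms $o_0,o_1,\dots$, where $o_l$ has probability $\pi_l\propto2^{-lq\alpha}$. Given unit vectors $w_l$ supported on $I_l$, define $e=(e_j)_j$ by
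$$e(\chi)=\sqrt2\Big(I-\sum_lw_lw_l^\top\Big)\chi,\qquad e(o_l)=w_l/\sqrt{\pi_l}.$$
For the *trapping kernel*, $w_l$ is a coordinate vector. For the *scattering kernel*, $w_l=2^{-l/2}\mathbf 1_{I_l}$. Both have exponents $(q,\alpha)$.

## 4 Risk stability on bounded kernels

Call a method *stable* if $\sup_k\mathcal E_k<\infty$, and let $\eta^{\rm crit}$ be the supremum of the stable $\eta\le1/2$.

Run the noise-free method on $\lambda\theta^2/2$ from $\theta_{-1}=\theta_0=1$, and let $P_t(z)$ be its query point at step $t$, where $z=\eta\lambda$. Put $\tau_0=0$ and $\tau_t=P_{t-1}-P_t$. Define
$$\kappa_{ij}=\sum_t\tau_t(z_i)\tau_t(z_j),\qquad\Lambda=\sup_{W\text{ bounded}}\frac{\sum_{i,j}\kappa_{ij}\,\big(\mathbb E[We_ie_j]\big)^2}{\mathbb E[W^2]}.$$

> **Theorem 4.1 (Stability threshold).** Nesterov is unstable if $B<\Lambda-2$. If $\alpha<1$, it is stable whenever $B>\Lambda$. The weights satisfy
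> $$\kappa_{ij}\asymp\frac{z_iz_j\,(\delta+z_i+z_j)}{(z_i-z_j)^2+(\delta+z_i+z_j)^2(z_i+z_j)}.\tag{1}$$

The term $(z_i-z_j)^2$ expresses dispersion. Two modes interact strongly only when their frequencies agree to within the damping rate.

> **Theorem 4.2 (Sharp range of critical learning rates).** For every bounded kernel, $\eta^{\rm crit}_{\rm sgd}\asymp1$ and $\eta^{\rm crit}_{\rm polyak}\asymp\min\{1,B\delta\}$. For Nesterov with $\eta_\beta\ge1$,
> $$\Lambda_{\min}:=\eta_\beta^{1/q}+\eta_\beta^{\alpha-1/q}+\eta_\beta^\alpha\delta^{1-\alpha}\ \lesssim\ \Lambda\ \lesssim\ \eta_\beta^\alpha.\tag{2}$$
> Moreover,
> $$\min\{1,B^{1/\alpha}\delta\}\lesssim\eta^{\rm crit}_{\rm nesterov}\lesssim\min\{1,\ B^q\delta,\ B^{1/(\alpha-1/q)}\delta,\ B^{1/\alpha}\delta^{2-1/\alpha}\}.\tag{3}$$
> The trapping kernel attains the left side of (3), and the scattering kernel attains the right side.

Here and below, terms containing $1/(\alpha-1/q)$ are omitted when $\alpha=1/q$.

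**Three limits to dispersion.** The first term of $\Lambda_{\min}$ is the Gaussian feedback. The second comes from recurrence: a bump built from $n$ modes spends at least about a fraction $1/n$ of its time where it started. The third comes from modes at the damping threshold, which decay before they can spread.

**The input law can remove the $B^q$ gain.** For a Matérn kernel, the critical learning rate is $\min\{1,B^q\delta\}$ under uniform inputs. Under Laplace inputs it is $\min\{1,B\delta\}$, the same as Polyak's, although $q$ is unchanged.

The best case also occurs for a classical kernel.

> **Theorem 4.3 (Brownian kernel).** For $p\ne2$,
> $$\eta^{\rm crit}_{\rm nesterov}\asymp\min\big\{1,\ B^2\delta,\ B^{(p+2)/(p+1)}\delta^{p/(p+1)}\big\}.$$
> Thus the Gaussian law $\min\{1,B^2\delta\}$ holds for $p<2$ and fails for $p>2$.

The proofs for this section are in Appendix B.

## 5 Bounds on the final risk

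Let $D$ be the data budget, $B=D^{b+o(1)}$ with $0\le b<1$, and $N=D/B$. Put $\mathsf n(u)=u$ for SGD and Polyak, and $\mathsf n(u)=\min\{u,u^{1/q}\}$ for Nesterov.

> **Theorem 5.1 (Risk bounds).** Let $D$ be sufficiently large.
>
> **(a)** For every bounded kernel and all $(\eta,\beta)$, with $\bar\eta=\eta/\max\{\delta,1/N\}$,
> $$\mathcal E_N\gtrsim\min\big\{1,\ (\bar\eta N)^{-s}+\mathsf n(\bar\eta)/B\big\}.$$
>
> **(b)** Fix $h$ and $\varepsilon>0$ with $|h|+\varepsilon<1-b$. Take $\eta_\beta=D^h$ and $\delta=D^\varepsilon/N$, or $\delta=1$ for SGD. The method is stable and
> $$\mathcal E_N\le D^{s\varepsilon+o(1)}\big((\eta_\beta N)^{-s}+\mathsf n(\eta_\beta)/B\big)$$
> in each of these cases:
>
> - (i) SGD with $h<0$, or Polyak with $h<b$.
> - (ii) Nesterov with $\alpha h<b$.
> - (iii) Nesterov on the scattering or Brownian kernel, with $h>0$ and $B\ge D^\varepsilon\Lambda_{\min}$.

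The proof is in Appendix C. In these cases the signal–noise tradeoff has its Gaussian form, and the kernel determines how much of it is reachable.

## 6 Best and worst data scaling across batch sizes

Define $r(b)$ by $\inf\mathcal E_N=D^{-r(b)+o(1)}$, with the infimum over stable hyperparameters. If the limit does not exist, bounds on $r(b)$ apply to both its upper and lower limits. The Gaussian exponent for Nesterov found by Wang et al. is
$$r_{\rm G}(b)=\min\Big\{\max\Big\{\frac s{s+1},\frac{s(1+(q-1)b)}{sq+1}\Big\},\ 2s(1-b)\Big\}.$$

> **Theorem 6.1 (Phase diagrams).** For every bounded kernel,
> $$r_{\rm sgd}(b)=\min\Big\{\frac s{s+1},\,s(1-b)\Big\},\qquad r_{\rm polyak}(b)=\min\Big\{\frac s{s+1},\,2s(1-b)\Big\}.$$
> For Nesterov, $r_-(b)\le r_{\rm nesterov}(b)\le r_+(b)$, where
> $$r_-(b)=\min\Big\{r_{\rm G}(b),\ s\Big(1-b+\frac b\alpha\Big)\Big\},\qquad r_+(b)=\min\Big\{r_{\rm G}(b),\ \frac s\alpha,\ s\Big(1-b+\frac b{\alpha-1/q}\Big)\Big\}.$$
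> At every $b$, the trapping kernel attains $r_-$, while the scattering and Brownian kernels attain $r_+$.

The theorem gives three regimes.

| Condition on the task | Kernels with exponents $(q,\alpha)$ for which $r_{\rm nesterov}\equiv r_{\rm G}$ |
|---|---|
| $2s+1/q\ge\alpha$ | All |
| $\max\{\alpha-1/q,\,2\alpha-1\}\le2s+1/q<\alpha$ | Some, but not all |
| $2s+1/q<\max\{\alpha-1/q,\,2\alpha-1\}$ | None |

With Gaussian features, Nesterov's best exponent $2s/(2s+1+1/q)$ is always below the minimax exponent $sq/(sq+1)$. On bounded kernels, Nesterov can be minimax optimal.

> **Corollary 6.2 (Minimax optimality).** Suppose $\alpha\ge1-1/q$ and $2s+1/q\le2\alpha-1$. Consider the scattering kernel and all targets with $a_j^2\le j^{-1-sq}$. Every estimator has worst-case risk $\gtrsim D^{-s/\alpha}$. Tuned Nesterov with $b=1-1/(2\alpha)$ has worst-case risk $D^{-s/\alpha+o(1)}$.

The proofs for this section are in Appendix D.

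## 7 Conclusion and discussion

The two benefits identified by Wang et al. differ in generality. Polyak's larger critical batch size needs only a bounded kernel. Nesterov's $B^q$ law and its exponents on hard tasks depend on how the kernel spreads noise, within the sharp limits (3) and $r_\pm$.

Two questions remain open.

- **Geometry.** We have not evaluated $\Lambda$ for Matérn kernels with vanishing densities in several dimensions.
- **Individual targets.** The general guarantee $r_-$ is proved on average over signs. We have not determined the worst exponent over both kernels and sign patterns.

# Appendix

## A Technical preliminaries

### A.1 Scalar responses

Fix $z\in(0,1/2]$. Let $\mu=\beta$ for Polyak and $\mu=\beta(1-z)$ for Nesterov. Put
$$g=1+\mu-z,\qquad\gamma=1-\mu,\qquad\nu=\min\{\gamma,z/\gamma\}.$$
Thus $\gamma=\delta$ for Polyak and $\gamma\asymp\delta+z$ for Nesterov. In both cases $\nu\gtrsim\min\{\delta,z/\delta\}$.

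Let $G_{-1}=0$, $G_0=1$ and $G_{t+1}=gG_t-\mu G_{t-1}$. Substitution in the update gives $P_t=G_t-\beta G_{t-1}$. For $t\ge1$ it gives $\tau_t=zG_{t-1}$ for Polyak and $\tau_t=zG_t/(1-z)$ for Nesterov.

**Lemma A.1 (Envelopes).** For both methods,
$$P_t^2\lesssim e^{-c\nu t},\qquad\tau_t^2\lesssim\frac{z^2}{\gamma^2+z}e^{-c\nu t},\qquad|\tau_t|\lesssim zt.$$
The second envelope has sum $O(z/\gamma)$ over $t$.

*Proof.* The characteristic roots $r_\pm$ have product $\mu$. The numbers $1-r_\pm$ have product $z$ and sum $\gamma+z$. Complex roots have modulus $\sqrt\mu$, and real roots lie in $[0,1-z/(\gamma+z)]$. Hence $|r_\pm|\le e^{-\nu/2}$ and
$$|G_t|\le\min\{t+1,\,2/|r_+-r_-|\}\,e^{-\nu t/2}.$$
We have $|r_+-r_-|^2=|(\gamma+z)^2-4z|\asymp\gamma^2+z$ unless $\gamma^2/8\le z\le\gamma^2$. In that range $\nu\asymp\gamma$, and $(t+1)e^{-\nu t/4}\lesssim1/\gamma$. This proves the bounds on $\tau_t$.

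Next, $P_t=r_+^t+(r_--\beta)G_{t-1}$ with $|r_--\beta|\lesssim\gamma+\sqrt z$, which bounds $P_t$. The last claim follows from $\nu\asymp z\gamma/(\gamma^2+z)$. ∎

**Lemma A.2 (Cross sums).** For both methods, $\kappa_{ij}>0$ and $\kappa_{jj}\asymp z_j/\gamma_j$. For Nesterov, (1) holds, $\kappa_{ij}\le2$, and
$$0\le\sum_tP_t(z_i)P_t(z_j)\lesssim\frac{\delta^2+z_i+z_j}{z_iz_j}\,\kappa_{ij}.\tag{4}$$

*Proof.* Use primes for a second mode. Let $S=\sum G_tG'_t$, $S_+=\sum G_{t+1}G'_t$ and $S_-=\sum G_tG'_{t+1}$. The recursions give
$$S_+=gS-\mu S_-,\qquad S_-=g'S-\mu'S_+,\qquad S-1=(gg'+\mu\mu')S-g\mu'S_+-g'\mu S_-.$$
Solving these equations,
$$S_+=\frac{g-g'\mu}{1-\mu\mu'}S,\qquad S_-=\frac{g'-g\mu'}{1-\mu\mu'}S,\qquad S=\frac{1-\mu\mu'}\Pi,$$
where $\Pi=(1-\mu\mu')^2-(g-g'\mu)(g'-g\mu')$. When $z=z'$, we get $S=(1+\mu)/[\gamma z(2+2\mu-z)]$.

For Polyak, $\kappa=zz'S$. Bounding the product in $\Pi$ by the square of the mean of its factors shows $\Pi>0$.

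For Nesterov, write $\bar z=1-z$ and $y=\sqrt{\bar z\bar z'}$. Then
$$\kappa=\frac{zz'(S-1)}{y^2}=zz'S\Big[\beta^2+(1+\beta)^2\frac{(1-\beta\bar z)(1-\beta\bar z')}{1-\beta^2y^2}\Big],$$
and the bracket lies in $[1/2,5]$. The identity $(1-\beta\bar z)(1-\beta\bar z')=(1-\beta y)^2-\beta(\sqrt{\bar z}-\sqrt{\bar z'})^2$ gives
$$\Pi=(1-\beta y)^2(1-y)\big(1+(1+2\beta)y\big)+\beta(1+\beta)^2y^2\big(\sqrt{\bar z}-\sqrt{\bar z'}\big)^2.$$
Since $1-y\asymp z+z'$ and $1-\beta y\asymp\delta+z+z'$, we obtain (1). The factor $\beta$ is harmless, because for $\beta<1/2$ the first term already dominates $(z-z')^2$.

On the diagonal,
$$\kappa=\frac z{1-\beta+\beta z}\cdot\frac{1+\beta+\beta(1+2\beta)z}{2+2\beta-(1+2\beta)z}\le2.$$
Cauchy–Schwarz extends this bound to all $\kappa_{ij}$. Finally, $\sum P_tP'_t=(1+\beta^2)S-\beta(S_++S_-)$ equals
$$S\cdot\frac{(1+\beta)\delta^3+\beta(1+\beta-\beta^2)\delta(z+z')+\beta^2(1+2\beta-\beta^2)zz'}{1-\beta^2y^2},$$
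which gives (4). ∎

**Lemma A.3 (Row sums).** Suppose $\lambda_i-\lambda_j\gtrsim\lambda_i(j-i)/j$ for $i<j$. For Nesterov,
$$\kappa_{ij}\lesssim\kappa_{ii}\ \text{ for all }i,j,\qquad\sum_j\kappa_{ij}\lesssim\kappa_{ii}\big(1+i\min\{1,\gamma_i/\sqrt{z_i}\}\big).$$

*Proof.* For $i/2\le j\le2i$, (1) gives $\kappa_{ij}\lesssim\kappa_{ii}/(1+(i-j)^2/n^2)$ with $n=i\gamma_i/\sqrt{z_i}$. These terms sum to $O(\kappa_{ii}(1+\min\{i,n\}))$.

For the other $j$, we have $|z_i-z_j|\gtrsim\max\{z_i,z_j\}$. Since $(\delta+z)/(\delta^2+z)$ is nonincreasing in $z$,
$$\kappa_{ij}\lesssim\min\{z_i,z_j\}\frac{\delta+z_i}{\delta^2+z_i}\asymp\kappa_{ii}\,\frac{\min\{z_i,z_j\}}{z_i}\,\frac{\gamma_i^2}{\gamma_i^2+z_i}.$$
Now use $\sum_j\min\{z_i,z_j\}\lesssim iz_i$. ∎

### A.2 Second moments

Identify functions with their coefficient vectors. Let $u_k=v_k-f^*$, and define
$$\Sigma_k=\mathbb E[u_ku_k^\top],\qquad m_k(x)=\mathbb E\,u_k(x)^2,\qquad R_k=\operatorname{tr}\Sigma_k.$$
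Write $T_t=\operatorname{diag}(\tau_t(z_j))$ and $[W]_{ij}=\mathbb E[We_ie_j]$.

Coordinate $j$ of the stochastic gradient is $\lambda_j(u_k+\zeta_k)_j$. The $\zeta_k$ are martingale differences with covariance $B^{-1}([m_k]-\Sigma_k+\sigma^2I)$, and $[m_k]-\Sigma_k\succeq0$. By linearity,
$$u_k=\bar u_k-\sum_{t=1}^kT_t\zeta_{k-t},\qquad\bar u_k=-\sum_jP_k(z_j)a_je_j.$$
Therefore
$$\Sigma_k=\bar u_k\bar u_k^\top+\frac1B\sum_{t=1}^kT_t\big([m_{k-t}]-\Sigma_{k-t}+\sigma^2I\big)T_t.\tag{5}$$

For Polyak, $2\mathcal E_k=R_k$. For Nesterov, $f_{k+1}$ is one stochastic gradient step from $v_k$, so $R_k\lesssim\mathcal E_{k+1}\lesssim R_k+\eta^2/B$. Since $\eta^2\le\mathsf n(\eta_\beta)$, it suffices to study $R_k$. The shift by one step does not affect any estimate.

Let $\mathcal K_t$ be the integral operator with the symmetric nonnegative kernel $\big(\sum_j\tau_t(z_j)e_j(x)e_j(x')\big)^2$. Dropping $-\Sigma_{k-t}$ in (5) gives
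$$m_k\le\bar u_k^2+\frac1B\sum_{t=1}^k\mathcal K_t(m_{k-t}+\sigma^2).\tag{6}$$
The sum $\mathcal K=\sum_t\mathcal K_t$ satisfies $\langle W,\mathcal KW\rangle=\sum_{i,j}\kappa_{ij}[W]_{ij}^2$ and $\mathcal K1=\sum_j\kappa_{jj}e_j^2$. By Schur's test and Lemma A.2,
$$\Lambda=\|\mathcal K\|_{L^2\to L^2}\le\|\mathcal K1\|_\infty\lesssim\begin{cases}\eta_\beta&\text{for Polyak},\\ \eta_\beta^\alpha&\text{for Nesterov}.\end{cases}\tag{7}$$

The number $\theta_t=\sup_x\sum_j\tau_t(z_j)^2e_j(x)^2$ bounds the norm of $\mathcal K_t$ on both $L^1$ and $L^\infty$. We have $\sum_{j\in I_l}e_j(x)^2\lesssim2^{lq\alpha}$, and boundedness of $K$ alone gives this with $\alpha=1$. Applying Lemma A.1 on each block gives, for all methods,
$$\sum_{t\le N}\theta_t\lesssim\sum_l2^{lq}\min\{\eta_\beta2^{-lq},\,N\eta_\beta^22^{-2lq}\}\lesssim\eta_\beta\log(2+N\eta_\beta).\tag{8}$$
For Nesterov with $\alpha<1$, it gives
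$$\sum_t\theta_t\lesssim\sum_l2^{lq\alpha}\min\{1,\eta_\beta2^{-lq}\}\lesssim\eta_\beta^\alpha.\tag{9}$$
Lemma A.1 also bounds the signal:
$$\|\bar u_k\|_2^2\lesssim e^{-c\delta k}+\sum_ja_j^2e^{-c\eta_\beta\lambda_jk}\lesssim e^{-c\delta k}+(1+\eta_\beta k)^{-s}.\tag{10}$$

### A.3 Exponents of the examples

**Matérn kernels.** On $[0,1]$, the decay $\lambda_j\asymp j^{-q}$ is the classical Sobolev eigenvalue estimate. The Gagliardo–Nirenberg inequality gives $\mathcal N_\infty\lesssim\lambda^{-1/q}$. A bump of width $\lambda^{1/q}$ gives the matching bound on $\mathcal N_4$.

For Laplace inputs, split the Sobolev norm over unit intervals. The min–max principle bounds the number of eigenvalues above $\lambda$ by $C\sum_{i\in\mathbb Z}(e^{-|i|}/\lambda)^{1/q}$. Functions supported in $[0,1]$ give the matching lower bound. A fixed bump centered at $\log(1/\lambda)$ has $\|f\|_K\asymp1$ and $\|f\|_2^2\asymp\|f\|_4^4\asymp\lambda$. Hence $\mathcal N_4\gtrsim1/\lambda$.

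**Brownian kernel.** The eigenfunctions solve $-\lambda e''=(p+1)(1-x)^pe$ with $e(0)=e'(1)=0$. Put $\vartheta=(1-x)^{(p+2)/2}$ and $d=2\alpha\in[1,2)$. Then $\vartheta$ has density $d\,\vartheta^{d-1}$, and
$$e_j=c_j\vartheta^{1-\alpha}J_{\alpha-1}(\xi_j\vartheta),\qquad\lambda_j\propto\xi_j^{-2},$$
where the $\xi_j$ are the positive zeros of the Bessel function $J_{\alpha-1}$. We use these standard facts (Watson, 1944):
$$\xi_{j+1}-\xi_j\asymp1,\qquad c_j^{-2}=\alpha J_\alpha(\xi_j)^2\asymp1/j,\qquad|J_{\alpha-1}(u)|\lesssim\min\{u^{\alpha-1},u^{-1/2}\}.$$
They imply the hypothesis of Lemma A.3 and
$$e_j^2\lesssim\min\{j,1/\vartheta\}^{d-1}.\tag{11}$$
Thus $\mathcal N_\infty\lesssim\lambda^{-\alpha}$. The function $(1-(1-x)\lambda^{-1/(p+2)})_+$, normalized, gives $\mathcal N_4\gtrsim\lambda^{-\alpha}$.

**Extremal kernels.** The definition gives $\mathbb E[ee^\top]=I$ and $|e_j(\chi)|\le2\sqrt2$. So $K$ is bounded, and
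$$\mathcal N_\infty(\lambda)\lesssim\lambda^{-1/q}+\sup_l2^{lq\alpha}\min\{1,2^{-lq}/\lambda\}\lesssim\lambda^{-\alpha}.$$
The function with coefficient vector $w_l$ is $\mathbf 1_{o_l}/\sqrt{\pi_l}$. Choosing $2^{-lq}\asymp\lambda$ gives $\mathcal N_4\gtrsim\lambda^{-\alpha}$.

## B Risk stability analysis

### B.1 Proof of Theorem 4.1

Formula (1) is in Lemma A.2.

**Instability.** For a bounded symmetric operator $M$ on $\ell^2$, define
$$\mathcal AM=\sum_tT_tMT_t,\qquad m^M(x)=\sum_te(x)^\top T_tMT_te(x),\qquad\mathcal LM=[m^M]-\mathcal AM.$$
Here $\mathcal AM$ is trace class and $|m^M|\le\|M\|\,\mathcal K1$, so $\mathcal LM$ is bounded. The map $\mathcal L$ preserves positive semidefiniteness, because $[u^2]-uu^\top$ is the covariance of $u(x)e(x)$.

Since $\kappa_{ij}>0$, the form
$$\langle M,M'\rangle_\kappa=\sum_{i,j}\kappa_{ij}M_{ij}M'_{ij}=\operatorname{tr}(M\,\mathcal AM')$$
is an inner product. It is nonnegative on positive semidefinite pairs. The map $\mathcal L$ is symmetric for it, because
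$$\langle M,\mathcal LM'\rangle_\kappa=\mathbb E[m^Mm^{M'}]-\sum_{i,j}\kappa_{ij}^2M_{ij}M'_{ij}.$$

Iterate (5), drop the signal terms, and use monotone convergence. This gives
$$\liminf_kR_k\ge\sigma^2\sum_{n\ge0}B^{-n-1}\langle I,\mathcal L^nI\rangle_\kappa.$$
Take $0\le W\le1$ and $M=[W]\neq0$, so that $0\preceq M\preceq I$. Put $\varrho=\langle M,\mathcal LM\rangle_\kappa/\|M\|_\kappa^2$. When $n$ is a power of two, positivity and repeated Cauchy–Schwarz give
$$\langle I,\mathcal L^nI\rangle_\kappa\ge\langle M,\mathcal L^nM\rangle_\kappa\ge\|M\|_\kappa^2\varrho^n.$$
So the method is unstable if $\varrho>B$. This argument applies to both methods.

For Nesterov, use $m^M=\mathcal KW$ and $\kappa_{ij}\le2$:
$$\varrho\ge\frac{\|\mathcal KW\|_2^2}{\langle W,\mathcal KW\rangle}-2\ge\frac{\langle W,\mathcal KW\rangle}{\|W\|_2^2}-2.$$
The kernel of $\mathcal K$ is nonnegative, so such functions $W$ approach the supremum $\Lambda$.

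**Stability.** Lemma A.1 gives $\sum_t\max_{j\in I_l}|\tau_t(z_j)|\lesssim1/\delta$. Hence
$$\sum_t\|\bar u_t-\bar u_{t-1}\|_2\lesssim\delta^{-1}\sum_l2^{-lsq/2}<\infty,$$
and $F=\sup_k|\bar u_k|$ lies in $L^2$. Induction in (6) gives
$$m_k+\sigma^2\le\sum_{n\ge0}(\mathcal K/B)^n(F^2+\sigma^2).\tag{12}$$
Thus $R_k\le\langle\psi,F^2+\sigma^2\rangle$ with $\psi=\sum_n(\mathcal K/B)^n1$, and it suffices that $\psi$ be bounded. In particular, **both methods are stable whenever $B>\|\mathcal K1\|_\infty$.**

Now consider Nesterov with $\alpha<1$ and $B>\Lambda$. The partial sums $\psi_n$ of $\psi$ are uniformly bounded in $L^2$ and satisfy $\psi_n\le1+\mathcal K\psi_n/B$. By (9), choose $T$ with $\sum_{t>T}\theta_t\le B/2$. The kernels of $\mathcal K_1,\dots,\mathcal K_T$ are bounded, so for some $C'$ independent of $n$,
$$\|\psi_n\|_\infty\le1+C'\|\psi_n\|_2+\tfrac12\|\psi_n\|_\infty.$$
Hence $\psi$ is bounded. ∎

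### B.2 The scattering kernel

**Proposition B.1.** Run Nesterov on the scattering kernel with $\eta_\beta\ge1$ and $B\ge C\Lambda_{\min}$. For every target with $a_j^2\lesssim j^{-1-sq}$, we have $\sup_kR_k\lesssim1$ and
$$R_k\lesssim\delta^{-C}e^{-c\sqrt{\delta k}}+(\delta/\eta_\beta)^s+\eta_\beta^{1/q}/B.$$

*Proof.* We track the energy at each atom separately. Write $*$ for convolution in time and $|\cdot|_p$ for sequence norms. Define
$$A_l(k)=w_l^\top\Sigma_kw_l,\quad\mathsf g_l(t)=(w_l^\top T_tw_l)^2,\quad\mathsf h_l(t)=\|T_tw_l\|^2,\quad\mathsf s_l(t)=(w_l^\top\bar u_t)^2.$$
The bound $\mathbb E\langle u,\chi\rangle^4\le3\|u\|^4$ on the sign sequences gives
$$[m_k]\preceq6R_kI+\sum_l\pi_l^{-1}A_l(k)\,w_lw_l^\top.$$
With $Z=6R+\sigma^2$, equation (5) therefore yields
$$A_l\le\mathsf s_l+\frac{\mathsf h_l*Z}B+\frac{\mathsf g_l*A_l}{B\pi_l},\qquad R\le\|\bar u\|_2^2+\frac{(\operatorname{tr}T^2)*Z}B+\sum_l\frac{\mathsf h_l*A_l}{B\pi_l}.\tag{13}$$

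*Feedback at one atom.* Put $\lambda=2^{-lq}$ and $z=\eta\lambda$. By Lemma A.3,
$$|\mathsf g_l|_1=4^{-l}\sum_{i,j\in I_l}\kappa_{ij}\lesssim\lambda^{1/q}\min\{1,\eta_\beta\lambda\}+\min\{\eta_\beta\lambda,\sqrt{\eta\lambda}\}.$$
Divide by $\pi_l\asymp\lambda^\alpha$. The first term is then largest at $\lambda=1/\eta_\beta$. The second is largest at $\lambda=1$ or at $\lambda=\delta^2/\eta$. Hence $|\mathsf g_l|_1/\pi_l\lesssim\Lambda_{\min}$, and we may assume $|\mathsf g_l|_1\le B\pi_l/2$.

*Feedback through the total risk.* The series $U_l=\sum_{n\ge0}(\mathsf g_l/(B\pi_l))^{*n}$ has $|U_l|_1\le2$. Eliminating $A_l$ from (13) gives
$$R\le\|\bar u\|_2^2+\sum_lY_l+Q*Z,\tag{14}$$
where
$$Y_l=\frac{\mathsf h_l*U_l*\mathsf s_l}{B\pi_l},\qquad Q=\frac{\operatorname{tr}T^2}B+\sum_l\frac{\mathsf h_l*U_l*\mathsf h_l}{B^2\pi_l}.$$
Since $|\mathsf h_l|_1\asymp\min\{1,\eta_\beta\lambda\}$ and $B\ge\eta_\beta^{\alpha-1/q}$,
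$$|Q|_1\lesssim\eta_\beta^{1/q}/B+\eta_\beta^\alpha/B^2\lesssim\eta_\beta^{1/q}/B.$$
This is at most $1/12$ when $C$ is large.

*The signal.* By (4) and Lemma A.1,
$$|\mathsf s_l|_1\lesssim\lambda^s\,\frac{\delta^2+z}{z^2}\,|\mathsf g_l|_1,\qquad|\mathsf h_l|_\infty\lesssim\frac{z^2}{\delta^2+z}.$$
Thus $|Y_l|_\infty\lesssim\lambda^s$. Induction in (14) gives $\sup_kR_k\lesssim1$, and then $Q*Z\lesssim\eta_\beta^{1/q}/B$.

The blocks with $z<\delta^2$ contribute $O((\delta/\eta_\beta)^s)$ to $\|\bar u\|_2^2+\sum_lY_l$. On each of the other $O(\log(1/\delta))$ blocks, $1/\pi_l\lesssim\delta^{-2}$, and $\mathsf g_l,\mathsf h_l,\mathsf s_l,P_t^2$ are all $O(e^{-c\delta t})$. In the $n$-th term of $Y_l(k)$, one of the $n+2$ time arguments is at least $k/(n+2)$. Hence
$$Y_l(k)\lesssim\delta^{-C}\sum_{n\ge0}(n+2)2^{-n}e^{-c\delta k/(n+2)}\lesssim\delta^{-C}e^{-c'\sqrt{\delta k}}.\qquad∎$$

### B.3 Proof of Theorem 4.2

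**SGD and Polyak.** Stability for $\eta_\beta\le cB$ follows from (7) and Section B.1. For the converse, take $W=1$ in the instability argument. Since $\kappa_{jj}\asymp\eta_\beta\lambda_j$,
$$\varrho\ge\frac{(\sum_j\kappa_{jj})^2-\sum_j\kappa_{jj}^2}{\sum_j\kappa_{jj}}\gtrsim\eta_\beta.$$

**The bounds on $\Lambda$.** The upper bound in (2) is (7). Taking $W=1$ gives $\Lambda\ge\sum_j\kappa_{jj}\asymp\eta_\beta^{1/q}$.

For the other two terms, fix $\lambda\le1$ and choose $f\in\mathbb B_\lambda$ with $\|f\|_4^4\gtrsim\lambda^{-\alpha}$. Let $f_>$ and $f_<$ be its parts with $\lambda_j>A\lambda$ and $\lambda_j<\lambda/A$. Since $\|\cdot\|_4^4\le\|\cdot\|_\infty^2\|\cdot\|_2^2$,
$$\|f_>\|_4^4\le2\mathcal N_\infty(A\lambda)\lesssim(A\lambda)^{-\alpha},\qquad\|f_<\|_4^4\le\mathcal N_\infty(\lambda)/A.$$
For a large constant $A$, we may discard both parts and keep $\|f\|_4^4\gtrsim\lambda^{-\alpha}$. The remaining coefficients lie in $\mathcal I=\{j:\lambda/A\le\lambda_j\le A\lambda\}$.

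Take $W=f^2$, and let $M$ be the restriction of $[W]$ to $\mathcal I\times\mathcal I$. Then $M\succeq0$, $\|f\|_2\le1$, and $f^\top Mf=\|f\|_4^4=\mathbb EW^2$. So both $\operatorname{tr}M$ and $\|M\|_F$ are at least $\|f\|_4^4$. We use two values of $\lambda$.

- For $\lambda=1/\eta_\beta$, we have $\kappa_{jj}\gtrsim1$ on $\mathcal I$ and $|\mathcal I|\lesssim\eta_\beta^{1/q}$. The diagonal terms give $\Lambda\gtrsim(\operatorname{tr}M)^2/(|\mathcal I|\,\mathbb EW^2)\gtrsim\eta_\beta^{\alpha-1/q}$.
- For $\lambda=\delta^2/\eta$, formula (1) gives $\kappa_{ij}\asymp\delta$ on $\mathcal I\times\mathcal I$. Hence $\Lambda\gtrsim\delta\|M\|_F^2/\mathbb EW^2\gtrsim\eta_\beta^\alpha\delta^{1-\alpha}$.

This proves (2). The upper bound in (3) follows from Theorem 4.1. The lower bound follows from (7) and Section B.1.

**Attainment.** For the trapping kernel, take $W=\mathbf 1_{o_l}$ with $2^{lq}\asymp\eta_\beta$. Then $[W]=w_lw_l^\top$ has a single nonzero entry, so $\Lambda\gtrsim1/\pi_l\asymp\eta_\beta^\alpha$. For the scattering kernel, Proposition B.1 gives stability when $B\ge C\Lambda_{\min}$. ∎

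### B.4 Proof of Theorem 4.3

Let $\eta_\beta\ge1$ and $J=\sqrt\eta/\delta\ge\eta_\beta$. Since $\sqrt{z_i}\asymp\sqrt\eta/i$, Lemma A.3 gives $\sum_j\kappa_{ij}\lesssim\kappa_{ii}n_i$ with $n_i=1+\min\{i,i^2/J\}$.

Let $\|W\|_2=1$. For row $i$, split $W=W'+W''$ according to whether $\vartheta\ge1/n_i$ or $\vartheta<1/n_i$. Bessel's inequality, Cauchy–Schwarz and (11) give
$$\sum_j[W']_{ij}^2\le\|W'e_i\|_2^2\lesssim n_i^{d-1},\qquad[W'']_{ij}^2\lesssim\int_0^{1/n_i}\vartheta^{1-d}\,\mathrm d\vartheta\lesssim n_i^{d-2}.$$
Use $\kappa_{ij}\lesssim\kappa_{ii}$ for the first part and the row sum for the second. This yields
$$\Lambda\lesssim\sum_i\min\{1,\eta_\beta i^{-2}\}\,n_i^{d-1}\lesssim\eta_\beta^{1/2}+\eta_\beta J^{1-d}\sum_{\sqrt J<i\le J}i^{2d-4}+\eta_\beta J^{d-2}.$$
If $p\ne2$, then $d\ne3/2$, and the middle term is $O(\eta_\beta J^{-1/2}+\eta_\beta J^{d-2})$. Moreover, $\eta_\beta J^{-1/2}\le\eta_\beta^{1/2}$ and $\eta_\beta J^{d-2}=\eta_\beta^\alpha\delta^{1-\alpha}$. Hence $\Lambda\asymp\Lambda_{\min}$, and Theorem 4.1 gives the stated formula. For $p=2$, the same sum gives $\Lambda\lesssim\Lambda_{\min}\log(1/\delta)$.

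The last term in the formula equals $(B^2\delta)^{p/(p+1)}B^{(2-p)/(p+1)}$. For $p<2$ it is at least $\min\{1,B^2\delta\}$. For $p>2$ it tends to zero along $\delta=B^{-2}$. ∎

## C Proof of Theorem 5.1

### C.1 The lower bound

By (5),
$$R_N\ge\|\bar u_N\|_2^2+\frac{\sigma^2}B\sum_j\sum_{t\le N}\tau_t(z_j)^2.$$
Lemma A.1 gives $|1-P_N(z_j)|\le\sum_{t\le N}|\tau_t(z_j)|\lesssim\lambda_j\bar\eta N$. Hence $\|\bar u_N\|_2^2\gtrsim(1+\bar\eta N)^{-s}$. This proves (a) when $\bar\eta N$ is bounded.

Next consider a mode for which $\lambda\bar\eta N$ exceeds a large constant. We claim that
$$\sum_{t\le N}\tau_t^2\gtrsim\frac z{\gamma+1/N}.$$
If $\gamma N$ exceeds a large constant, then so does $\nu N$. By Lemma A.1, the terms with $t>N$ then make up at most half of the total, which has order $z/\gamma$.

If $\gamma N$ is bounded, then $zN^2\ge\lambda\bar\eta N$ is large and the roots are complex. So $G_t=\mu^{t/2}\sin((t+1)\omega)/\sin\omega$, with $\mu^N\gtrsim1$ and $\sin\omega\asymp\sqrt z\gg1/N$. The sum is therefore $\gtrsim zN$, which proves the claim.

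For Polyak, apply the claim to $j=1$. For Nesterov, apply it to $j=1$ and to all $j$ with $\lambda_j\ge1/\bar\eta$. In both cases the noise term is $\gtrsim\mathsf n(\bar\eta)/B$. ∎

### C.2 The upper bounds

In every case, stability follows from Appendix B.

**Case (i).** Integrating (6) gives $R_k\le\|\bar u_k\|_2^2+B^{-1}\sum_t\theta_t(R_{k-t}+\sigma^2)$. By (8), $\max_{k\le N}R_k\lesssim1$. Substituting this bound back gives $R_N\lesssim\|\bar u_N\|_2^2+\eta_\beta(\log D)/B$, and (10) finishes the proof.

**Case (ii).** By (8) and (9), $\sum_{t\le N}\theta_t\le B/2$. Averaging over signs replaces $\bar u_k^2$ in (6) by $\bar m_k=\sum_ja_j^2P_k(z_j)^2e_j^2$. Iteration gives
$$R_N\le\|\bar m_N\|_1+\sum_{n\ge1}B^{-n}\sum_{t_1+\dots+t_n\le N}\big\|\mathcal K_{t_1}\cdots\mathcal K_{t_n}\big(\bar m_{N-t_1-\dots-t_n}+\sigma^2\big)\big\|_1.$$
Let $\lambda_*=\delta/\eta_\beta\le1$. Call mode $j$ *slow* if $\lambda_j<\lambda_*$, and *fast* otherwise. Fast modes have $\nu\gtrsim\delta$.

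For the label noise, use $\sum_t\|\mathcal K_t1\|_1=\sum_j\kappa_{jj}\asymp\mathsf n(\eta_\beta)$ on the innermost operator and $L^1$ bounds on the rest. The total is $O(\mathsf n(\eta_\beta)/B)$.

The slow part of $\bar m_k$ has $L^1$ norm $O(\lambda_*^s)$, so it contributes $O(\lambda_*^s)$.

Summing over blocks shows that the fast part of $\bar m_k$ is pointwise $O(Ve^{-c\delta k})$, where
$$V=(1+\lambda_*^{s+1/q-\alpha})\log D.$$
Put $n_0=D^{\varepsilon/2}$. The fast terms with $n\ge n_0$ total $O(2^{-n_0}V)$. Those with $n<n_0$ and all $t_i\le N/(2n_0)$ total $O(Ve^{-cD^\varepsilon})$. Both are smaller than every power of $D$.

Each remaining term has a step $t_i>N/(2n_0)$. Such steps satisfy
$$\sum_{t>N/(2n_0)}\|\mathcal K_t\|_{L^\infty\to L^1}=\sum_{t>N/(2n_0)}\operatorname{tr}T_t^2\lesssim\eta_\beta\lambda_*^{1-1/q},$$
because the fast modes again contribute less than every power of $D$. Use $L^\infty$ bounds before this step and $L^1$ bounds after it. The choice of step costs a factor $n$, which is summable against $2^{-n}$. Up to a constant, these terms total at most
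$$\frac{V\eta_\beta\lambda_*^{1-1/q}}B\le\Big(\frac{\mathsf n(\eta_\beta)}B+\lambda_*^s\,\frac{\eta_\beta^\alpha}B\Big)\log D.$$
Since $\eta_\beta^\alpha\le B$ and $\lambda_*=D^\varepsilon/(\eta_\beta N)$, the claim follows.

**Case (iii).** For the scattering kernel, apply Proposition B.1.

For the Brownian kernel, Section B.4 gives $B\ge2\Lambda$, and (11) gives $\|e_j^2\|_2\lesssim1$. After averaging over signs, (12) holds with $C\sum_ja_j^2e_j^2$ in place of $F^2$. Thus $\|\sup_km_k\|_2\lesssim1$. Integrating (6) now gives
$$R_N\lesssim\|\bar u_N\|_2^2+\|\mathcal K1\|_2/B\lesssim\|\bar u_N\|_2^2+\eta_\beta^{1/2}/B,$$
and (10) finishes the proof. ∎

## D Optimal data scaling

### D.1 Proof of Theorem 6.1

Define $\varphi(h)=\min\{s(1-b+h),\ b-\log_D\mathsf n(D^h)\}$. Its first argument increases in $h$ and its second decreases. Therefore
$$\sup_{h<H}\varphi(h)=\min\{\varphi_{\max},\ s(1-b+H)\}.\tag{15}$$
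Balancing the two arguments gives $\varphi_{\max}=s/(s+1)$ for SGD and Polyak. For Nesterov it gives the inner maximum in $r_{\rm G}$.

The claimed exponents are the values of (15) at $H=0$ for SGD, at $H=1-b$ for Polyak, and for Nesterov at
$$H_-=\min\Big\{1-b,\ \frac b\alpha\Big\},\qquad H_+=\min\Big\{1-b,\ \frac b{\alpha-1/q},\ \frac1\alpha-1+b\Big\}.$$

**Upper bounds on the exponents.** By Theorem 5.1(a), it suffices to show that every stable choice has $\bar\eta\le D^{H+o(1)}$. We always have $\bar\eta\le\min\{\eta_\beta,N\}$. This settles SGD and Polyak.

For Nesterov, assume $\bar\eta\ge1$. Stability gives $\Lambda\le B+2$, so (2) gives $\bar\eta^{\alpha-1/q}\lesssim B$ and $\eta^\alpha\delta^{1-2\alpha}\lesssim B$. It remains to show $(\bar\eta N)^\alpha\lesssim D$.

- If $\delta\ge1/N$, then $(\bar\eta N)^\alpha=N\eta^\alpha\delta^{1-2\alpha}(N\delta)^{\alpha-1}\lesssim NB$.
- If $\delta<1/N$, then $(\bar\eta N)^\alpha=N\eta^\alpha N^{2\alpha-1}\le N\max\{1,\eta^\alpha\delta^{1-2\alpha}\}\lesssim NB$.

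This proves $r\le r_+$. On the trapping kernel, $\Lambda\asymp\eta_\beta^\alpha$ gives $\bar\eta^\alpha\lesssim B$, and so $r\le r_-$.

**Attainment.** Fix $h<H$ with $\varphi(h)>0$, and apply Theorem 5.1(b) with small $\varepsilon$. Case (i) covers SGD and Polyak. Case (ii) covers $h<H_-$ on every kernel, which includes all $h<0$.

If $0<h<H_+$, then $\varphi(h)>0$ also gives $h<qb$. Each term of $\Lambda_{\min}$ is then polynomially smaller than $B$, so case (iii) applies. Letting $\varepsilon\to0$ and using (15) finishes the proof. ∎

**The table in Section 6.** The function $r_{\rm G}$ is below $s$ up to $b_1=s/(s+1)$. It is linear from there to $b_2=(2s+1/q)/(2s+1+1/q)$, and decreases afterwards. Each extra term in $r_\pm$ is affine, nondecreasing and at least $s$. So $r_\pm\equiv r_{\rm G}$ exactly when equality holds at $b_2$, which gives the stated conditions.

### D.2 Proof of Corollary 6.2

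For the upper bound, take $1-b=1/(2\alpha)$ and let $h$ increase to $1-b$. The first hypothesis gives $H_+=1-b$. The second gives $b-(1-b)/q\ge s/\alpha$. Thus $\varphi(h)\to s/\alpha$. The bound of Proposition B.1 is uniform over the target class.

For the lower bound, choose $l$ with $\pi_l\asymp1/D$ and $\pi_l\le1/(2D)$. The two targets with coefficient vectors $\pm c\,2^{-lsq/2}w_l$ belong to the class, and they vanish away from $o_l$. With probability at least $1/2$, no sample equals $o_l$, and then the data have the same law under both targets. Every estimator therefore has risk $\gtrsim2^{-lsq}\asymp D^{-s/\alpha}$ on one of them. ∎
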